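# Exact Limits of Optimization Algorithms over Unstable, Delayed and Noisy Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth, strongly convex function with condition number $\kappa$ whose gradient is only accessible through a channel. For three kinds of channel, we determine what the best deterministic controller, linear or not, can guarantee independently of the dimension. A plant of relative degree one with a single unstable pole $\lambda>1$ can be steered to the minimizer if and only if $\kappa<\lambda(\lambda+1)/(\lambda-1)^2$. For a stable plant with relative degree $r$ and sufficiently fast poles, the optimal rate is $(1-1/\sqrt\kappa)^{1/r}$. Neither limit depends on the zeros of the plant, although a zero can make every linear time-invariant design arbitrarily slow. Finally, under bounded adversarial gradient errors and arbitrary known delays, a semidefinite program with $3\times3$ blocks gives the exact minimax terminal distance for every horizon. An optimal method stores two vectors.

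## I. INTRODUCTION

An optimization algorithm inside a control loop rarely has direct access to its gradient. In extremum control, for example, the gradient is evaluated at the output of a plant with unknown state, and the measurement may be late or inaccurate. If the resulting guarantee is poor, the designer needs to know whether the design method or the channel is responsible. This calls for lower bounds that hold for every controller.

Two lines of research bear on the question. The first is performance estimation [2], [3]. It produced the Information-Theoretic Exact Method (ITEM) [4] together with a matching lower bound [5], and recently an exact result for function values [6]. These bounds cover all deterministic algorithms, but they assume an ideal oracle.

The second line uses integral quadratic constraints (IQCs) [7]. It provides synthesis procedures that accommodate channel dynamics [8], [9]. Abdelsamed et al. [1] developed a convex finite-horizon version with causal Zames–Falb multipliers. They observed numerically that it reproduces ITEM and that delays lead to a staircase of bounds. They left the growth of the program and of the controller memory as open issues. These procedures certify upper bounds and do not exclude better controllers.

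Some limits are known for imperfect channels. For scalar quadratic objectives and linear time-invariant (LTI) controllers, they follow from gain-margin theory [10], [11], where periodic controllers are known to remove restrictions caused by zeros [12]. For pure delays, the order of the complexity is known [13], [14]. For gradient errors, there are upper bounds for accelerated methods [15]–[18], exact optima for linear methods with a prescribed Chebyshev polynomial on quadratics [19], and asymptotically matching bounds for a class of subgradient methods [20].

This paper makes three contributions. First, we find the exact condition number up to which a plant with relative degree one and one unstable pole can be optimized (Theorem 1). Second, we find the exact optimal rate for stable plants with fast poles (Theorem 2), and show that LTI synthesis can miss it by an arbitrary factor. Third, we solve the terminal distance problem with bounded gradient errors and delays for every horizon (Theorems 3 and 4). The program grows linearly with the horizon and the method has constant memory. To our knowledge, none of these limits was known for smooth strongly convex objectives.

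Section II collects the tools, and Section III states the problems. Sections IV and V treat dynamic channels and gradient errors, respectively. Section VI compares the results with classical limits, and Section VII concludes.

**Notation:** Norms are Euclidean, and $\rho(A)$ is the spectral radius. A matrix acts on tuples of vectors in $\mathbb R^d$ through its Kronecker product with $I_d$. The same convention extends quadratic forms, and inequalities between them, from scalar to vector arguments.

## II. CLASS OF OBJECTIVE FUNCTIONS AND ALGORITHMS

**Definition 1.** For $0<\mu<L$, the class $\mathcal S_{\mu,L}$ consists of all $f:\mathbb R^d\to\mathbb R$ such that $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We write $z_\star$ for the minimizer and $\kappa=L/\mu$.

Rescaling $f$ and the gradient errors by a common factor does not change our problems. We therefore assume throughout that
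$$L-\mu=1,\qquad\text{so that}\qquad \mu=1/(\kappa-1).$$

**Definition 2.** An *information pattern* on the horizon $\tau$ is a sequence $I_0\subseteq\dots\subseteq I_\tau$ with $I_t\subseteq\{0,\dots,t-1\}$. An *algorithm* chooses $z_t$ as an arbitrary function of the measurements $(w_i)_{i\in I_t}$. The points $z_0,\dots,z_{\tau-1}$ are its queries, and $z_\tau$ is its output. The *depth* of $t$ is zero if $I_t=\emptyset$, and otherwise one more than the largest depth in $I_t$. The depth of $\tau$ is denoted by $N$.

For example, relative degree $r$ corresponds to $I_t=\{i:0\le i\le t-r\}$, and then $N=\lfloor\tau/r\rfloor$.

We use the following result of [4], [5]. ITEM is a linear fixed-step method whose first query is its initial point. With $N$ exact gradients, it reduces the distance to $z_\star$ by a factor $\gamma_N$. No deterministic method guarantees a smaller factor if $d\ge2N+1$, and
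$$\gamma_N^{1/N}\to1-1/\sqrt\kappa. \tag{1}$$

Our other upper bounds rest on a standard IQC with a bidiagonal causal multiplier.

**Lemma 1** (cf. [1], [7]). Let $f\in\mathcal S_{\mu,L}$ with $z_\star=0$. For points $z_0,\dots,z_J$, put $v_t=\nabla f(z_t)-\mu z_t$ and $p_t=z_t-v_t$. Let $p_{-1}=0$ and $m_{-1}=0$. If $0\le l_t\le\min\{m_{t-1},m_t\}$ for all $t$, then
$$\sum_{t=0}^J\langle v_t,\;m_tp_t-l_tp_{t-1}\rangle\ge0 .$$

*Proof.* The function $h=f-f(0)-\frac\mu2\|\cdot\|^2$ is convex and $1$-smooth. With $F_t=h(z_t)-\frac12\|v_t\|^2$, its interpolation inequalities [3] read $F_i\ge F_j+\langle v_j,p_i-p_j\rangle$. Those involving the origin give $0\le F_t\le\langle v_t,p_t\rangle$. With $F_{-1}=0$, the $t$-th summand is therefore at least $m_tF_t-m_{t-1}F_{t-1}$, and the sum telescopes. ∎

The lower bounds use two constructions. The first underlies the hard functions of [5], [6], where $\mathcal M$ is a simplex.

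**Lemma 2.** Let $\mathcal M$ be a nonempty compact convex set, and let $v(\pi)\in\mathbb R^d$ and $\ell(\pi)\in\mathbb R$ be linear in $\pi$. Then
$$h(z)=\max_{\pi\in\mathcal M}\Big[\langle v(\pi),z\rangle-\tfrac12\|v(\pi)\|^2-\ell(\pi)\Big] \tag{2}$$
satisfies $h+\frac\mu2\|\cdot\|^2\in\mathcal S_{\mu,L}$, and $\nabla h(z)=v(\pi)$ for every maximizer $\pi$.

*Proof.* The function $h$ is convex, with subgradient $v(\pi)$ at $z$. Moreover, $\frac12\|z\|^2-h(z)=\min_{\pi\in\mathcal M}[\frac12\|z-v(\pi)\|^2+\ell(\pi)]$ is a partial minimum of a convex function, and hence convex. ∎

The second is the resisting oracle of [21], organized by depth as in [22].

**Lemma 3.** Consider instances indexed by orthonormal vectors $b_0,\dots,b_N\in\mathbb R^d$, where $d\ge2\tau+2$. Suppose that, whenever a query of depth $j<N$ is orthogonal to $b_j,\dots,b_N$, its measurement is determined by the query and $b_0,\dots,b_j$. Then every algorithm has an instance on which each $z_t$ of depth $j$ is orthogonal to $b_j,\dots,b_N$.

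*Proof.* Given $b_0,\dots,b_{j-1}$, answer the queries of depth less than $j$ as the hypothesis prescribes. This determines all $z_t$ of depth at most $j$. Choose $b_j$ orthogonal to these points and to $b_0,\dots,b_{j-1}$, which imposes at most $2\tau+1$ conditions. In the end, all answers agree with the chosen instance. ∎

## III. PROBLEM FORMULATION

In the first problem, the controller acts through the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad z_t=Cx_t,\qquad w_t=\nabla f(z_t).$$
Here $(A,B,C)$ is a minimal single-input single-output system of order $n_x$ and relative degree $r\ge1$, with no zero at $1$. Every constant output $y$ then corresponds to a unique equilibrium state $\Pi y$, where $\Pi$ is linear. The initial state is unknown. A *controller* is any sequence of maps $u_t=K_t(w_0,\dots,w_t)$.

**Problem 1.** Call $\rho>0$ *achievable* if there is a constant $c$ such that, for each $d$, some controller guarantees
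$$\|x_t-\Pi z_\star\|\le c\rho^t(\|x_0\|+\|z_\star\|)$$
for all $t$, $x_0$ and $f\in\mathcal S_{\mu,L}$. Determine the infimum $\rho_{\rm opt}$ of the achievable rates.

The controller may be discontinuous, have unlimited memory and depend on $d$. Only the guarantee must be independent of $d$, as it is in IQC synthesis.

The second problem adds gradient errors to the terminal distance problem of [1]. The initial point is taken as the origin.

**Problem 2.** Fix an information pattern, and let $w_t=\nabla f(z_t)+n_t$. Determine
$$\mathcal E=\inf_{\text{algorithms}}\ \sup\big\{\|z_\tau-z_\star\|:\ f\in\mathcal S_{\mu,L},\ \|z_\star\|\le R,\ \|n_t\|\le\delta\ \ \forall t\big\}.$$

If $\delta\ge\mu R$, every function $\frac\mu2\|z-z_\star\|^2$ with $\|z_\star\|\le R$ admits the measurement $\mu z$, so $\mathcal E=R$. We therefore assume $\delta<\mu R$ and $N\ge1$.

## IV. EXACT LIMITS FOR DYNAMIC CHANNELS

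### A. An Unstable Pole

For $\lambda>1$, define
$$\kappa_\star(\lambda)=\frac{\lambda(\lambda+1)}{(\lambda-1)^2},\qquad \varrho(\lambda)=\lambda\,\frac{\kappa(\lambda-1)-\lambda}{\kappa(\lambda-1)+\lambda}.$$
Then $\varrho(\lambda)>-1$, and $\varrho(\lambda)<1$ is equivalent to $\kappa<\kappa_\star(\lambda)$.

**Theorem 1.** Let $A$ have a simple eigenvalue $\lambda>1$, with all other eigenvalues in the open unit disc. Let $x_\lambda$ be the corresponding eigenvector with $Cx_\lambda=1$.

(i) If $\kappa<\kappa_\star(\lambda^r)$, then $\rho_{\rm opt}<1$. Otherwise, $\rho_{\rm opt}\le\varrho(\lambda^r)^{1/r}$. Periodic linear controllers suffice in both cases.

(ii) Let $\kappa\ge\kappa_\star(\lambda)$ and $d\ge2\tau+2$. For every controller there are $f\in\mathcal S_{\mu,L}$ with $z_\star=0$ and $x_0$ with $\|x_0\|=\|x_\lambda\|$ such that $\|z_t\|\ge\varrho(\lambda)^t$ for all $t\le\tau$.

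In particular, if $r=1$, then $\rho_{\rm opt}<1$ if and only if $\kappa<\kappa_\star(\lambda)$, and otherwise $\rho_{\rm opt}=\varrho(\lambda)$.

*Proof.* See Appendix A for (i).

The difficulty in (ii) is that the unknown part of the output grows like $\lambda^t$. If a controller can recover an old value of $\nabla f(z)-\mu z$, it can read this growth off the term $\mu z$. We therefore replace the simplex in (2) by a polytope with growing budgets, and arrange that the newest variable always exhausts the current budget.

Put $\tilde\kappa=\kappa(1-1/\lambda)>1$ and $q=(\tilde\kappa-1)/(\tilde\kappa+1)$, so that $\lambda q=\varrho(\lambda)$. For orthonormal $b_0,\dots,b_\tau$, let $e_\t=q^\tau b_\tau$ and, for $t<\tau$,
$$e_t=e_{t+1}+q^t\sqrt{1-q^2}\,b_t,\qquad v_t=\mu\sqrt{\tilde\kappa}\,q^tb_t-\mu e_t .$$
Then $\|e_t\|=q^t$. Since $\sqrt{1-q^2}=2\sqrt{\tilde\kappa}/(\tilde\kappa+1)$, the numbers $a_t=\mu q^{2t+1}$ satisfy
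$$\langle v_t,e_0\rangle=a_t,\qquad \|v_t\|^2=\mu(\tilde\kappa-1)a_t,\qquad \langle v_i,v_t\rangle=-\mu a_t\quad(i<t). \tag{3}$$
Define $h$ by (2) with
$$v(\pi)=\sum_{j<\tau}\pi_jv_j,\qquad \ell(\pi)=L\sum_{j<\tau}\lambda^{j-1}a_j\pi_j,$$
$$\mathcal M=\{\pi\ge0:\ \pi_0+\dots+\pi_j\le\lambda^j\ \text{ for all } j<\tau\},$$
and let $f=h+\frac\mu2\|\cdot\|^2$. At the origin, $\pi=0$ is a maximizer, so $z_\star=0$.

Take $x_0=x_\lambda\otimes e_0$. Then $z_t=\hat z_t+\lambda^te_0$, where the forced response $\hat z_t$ is a function of $w_0,\dots,w_{t-1}$. We regard $\hat z_t$ as a query of depth $t$.

Suppose that $t<\tau$ and that $\hat z_t$ is orthogonal to $b_t,\dots,b_\tau$. Let $\Phi$ be the concave objective in (2) at $z=z_t$, and let $\pi$ maximize it over
$$\mathcal M_t=\{\pi\in\mathcal M:\ \pi_0+\dots+\pi_t=\lambda^t,\ \ \pi_j=0\text{ for }j>t\}.$$
By (3), $L=1+\mu$ and $\mu\tilde\kappa=L(1-1/\lambda)$, the partial derivatives at $\pi$ are
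$$\partial_j\Phi=L(\lambda^t-\lambda^{j-1})a_j\le0\qquad(j>t),$$
$$\partial_t\Phi=a_t\big[\lambda^t+\mu(\lambda^t-\pi_t)-\mu(\tilde\kappa-1)\pi_t-L\lambda^{t-1}\big]=\mu\tilde\kappa a_t(\lambda^t-\pi_t)\ge0 .$$
Given any $\pi'\in\mathcal M$, set its entries beyond $t$ to zero and raise its $t$-th entry until the sum equals $\lambda^t$. The result $\pi''$ lies in $\mathcal M_t$, and
$$\langle\nabla\Phi(\pi),\pi'-\pi\rangle\le\langle\nabla\Phi(\pi),\pi''-\pi\rangle\le0 .$$
Thus $\pi$ maximizes $\Phi$ over all of $\mathcal M$. Lemma 2 gives
$$w_t=\mu\hat z_t+\sum_{j\le t}\pi_j(\mu e_0+v_j).$$
Here $\mu e_0+v_j$ is a fixed combination of $b_0,\dots,b_j$, and $\pi$ depends only on the numbers $\langle\hat z_t,b_i\rangle$ with $i<t$. Lemma 3 therefore provides an instance with $\hat z_t\perp b_t,\dots,b_\tau$ for all $t\le\tau$. On this instance, $\|z_t\|\ge\lambda^t\|e_t\|=\varrho(\lambda)^t$. ∎

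Part (ii) is also a transient bound in a fixed dimension. If $\kappa>\kappa_\star(\lambda)$, every controller has a worst-case overshoot that is exponential in $d$, even if it eventually learns the objective and converges.

### B. Zeros and Delays

**Theorem 2.** If $\rho(A)<1$, then
$$(1-1/\sqrt\kappa)^{1/r}\ \le\ \rho_{\rm opt}\ \le\ \max\big\{(1-1/\sqrt\kappa)^{1/r},\,\rho(A)\big\}.$$
Periodic linear controllers achieve every rate above the upper bound. In particular, every stable plant has $\rho_{\rm opt}=(1-1/\sqrt\kappa)^{1/r}$ for all $\kappa\ge(1-\rho(A)^r)^{-2}$.

*Proof.* See Appendix A for the upper bound. For the lower bound, let $x_0=0$. Then $z_t$ is a function of $w_0,\dots,w_{t-r}$, so plant and controller together form an algorithm with $N=\lfloor\tau/r\rfloor$. By Theorem 3 below, the minimax distance for $d\ge2\tau+2$ depends on the information pattern only through $N$. For $\delta=0$ it is therefore $\gamma_NR$. An achievable rate must satisfy $c\|C\|\rho^\tau\ge\gamma_{\lfloor\tau/r\rfloor}$ for all $\tau\ge r$, and (1) gives the claim. ∎

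## V. EXACT SYNTHESIS FOR THE TERMINAL DISTANCE PROBLEM

### A. Robust Synthesis

Consider the semidefinite program
$$\mathcal V_N=\inf\ \ \gamma R^2+\delta^2\sum_{t<N}\beta_t . \tag{SDP}$$
Its variables are $\gamma$, numbers $\beta_t\ge0$, weights $0\le m_0\le\dots\le m_{N-1}$, and positive semidefinite quadratic forms $P_0,\dots,P_{N-1}$ on $\mathbb R^2$. For all real $s,\bar v,v$ and $0\le t\le N-2$, they must satisfy
$$\gamma s^2\ge P_0(s,v)+m_0v(s-v), \tag{4a}$$
$$P_t(s,\bar v)+\beta_t(\mu s+\bar v)^2\ge P_{t+1}(s,v)+m_{t+1}v(s-v)-m_tv(s-\bar v), \tag{4b}$$
$$P_{N-1}(s,\bar v)+\beta_{N-1}(\mu s+\bar v)^2\ge s^2 . \tag{4c}$$
These are linear matrix inequalities of size at most three.

Given a feasible point, let $(\alpha_t,\alpha_t')$ minimize the nonnegative quadratic function $P_t(\alpha,\alpha')+\beta_t(1-\mu\alpha-\alpha')^2$. Put $\theta_t=m_{t-1}/m_t$, with $m_{-1}=0$ and $0/0=0$. Starting from $y_0=\hat p_0=0$, the associated method is
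$$\begin{aligned}
z_t&=\theta_t\hat p_t+(1-\theta_t)y_t, &\qquad \varepsilon_t&=w_t+\mu(y_t-z_t),\\
y_{t+1}&=y_t-\alpha_t\varepsilon_t, & \hat p_{t+1}&=z_t-\alpha_t'\varepsilon_t .
\end{aligned} \tag{5}$$
Its output is $y_N$. An information pattern of depth $N$ contains $N$ times at which these steps can be executed successively. All other measurements are ignored.

**Lemma 4.** For every feasible point, method (5) satisfies
$$\|y_N-z_\star\|^2\le\gamma\|y_0-z_\star\|^2+\sum_{t<N}\beta_t\|n_t\|^2 .$$

*Proof.* Translate $z_\star$ to the origin and use the notation of Lemma 1. Then $\varepsilon_t=\mu y_t+v_t+n_t$. Put $\bar v_t=v_t-\alpha_t'\varepsilon_t$. For fixed $\varepsilon$, the form $P_t(s,v)+\beta_t(\varepsilon-\mu s-v)^2$ attains a nonnegative minimum at $(\alpha_t\varepsilon,\alpha_t'\varepsilon)$. Expanding around this point gives
$$P_t(y_t,v_t)+\beta_t\|n_t\|^2\ge P_t(y_{t+1},\bar v_t)+\beta_t\|\mu y_{t+1}+\bar v_t\|^2 . \tag{6}$$
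Moreover, $p_0=y_0-v_0$ and $p_t=\hat p_{t+1}-\bar v_t$, so the rule for $z_{t+1}$ implies
$$m_{t+1}p_{t+1}-m_tp_t=m_{t+1}(y_{t+1}-v_{t+1})-m_t(y_{t+1}-\bar v_t).$$
Add the inequalities (6) to (4a) at $(y_0,v_0)$, to (4b) at $(y_{t+1},\bar v_t,v_{t+1})$, and to (4c) at $(y_N,\bar v_{N-1})$. This yields
$$\gamma\|y_0\|^2+\sum_t\beta_t\|n_t\|^2\ge\|y_N\|^2+\sum_t\langle v_t,m_tp_t-m_{t-1}p_{t-1}\rangle .$$
The last sum is nonnegative by Lemma 1. ∎

### B. Optimality among All Algorithms

**Theorem 3.** Let $0\le\delta<\mu R$ and $d\ge2\tau+2$. For every information pattern of depth $N\ge1$,
$$\mathcal E^2=\mathcal V_N .$$
If $\delta>0$, then (SDP) has an optimal solution, and the associated method (5) is minimax optimal.

Thus noncausal multipliers, longer memory and nonlinear updates give no improvement in Problem 2. Since only $N$ matters, the theorem also explains the staircase profile reported in [1].

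*Proof.* To each $\nu\in[0,\mu]^N$ we attach a certificate, computed forward in time, and a configuration of vectors, computed backward. A fixed point in $\nu$ makes the two match.

*Step 1: feasible points.* Put $\zeta_t=\mu-\nu_t$, $c_0=1$, $k_0=2$, $m_0=4$, and
$$\begin{aligned}
\chi_t&=\frac{m_t}{2c_tk_t(1+\mu k_t)},\qquad \eta_t=\nu_t\chi_t,\\
c_{t+1}&=c_t(1+\mu k_t)(1+\zeta_tk_t),\\
k_{t+1}&=1+\sqrt{1+m_t(1+\zeta_t-\eta_t/2)/c_{t+1}},\\
m_{t+1}&=m_t(1+\zeta_t)+2c_{t+1}k_{t+1}.
\end{aligned} \tag{7}$$
The positive numbers $\phi_t=\mu k_t\chi_t$ satisfy $\phi_0=2\mu/(1+2\mu)$ and
$$1-\phi_{t+1}=\frac1{1+\mu k_{t+1}}\Big(1-\phi_t\frac{1+\zeta_t}{1+\zeta_tk_t}\Big). \tag{8}$$
By induction, the recursion is well defined, $m_t$ is increasing, and
$$k_t\ge2,\qquad \phi_t\le1,\qquad k_t\eta_t\le1,\qquad\eta_t\le\tfrac12 . \tag{9}$$

Suppose that all $\nu_t>0$, and define
$$P_t=c_t(s-k_tv)^2,\qquad \beta_t=\frac{c_tk_t(1+\zeta_tk_t)}{\nu_t},\qquad D_t=\frac{c_tk_t(1+\mu k_t)}{\nu_t}.$$
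Then (4a) is an identity for $\gamma=1$. Comparing coefficients gives
$$P_t(s,\bar v)+\beta_t(\mu s+\bar v)^2=c_{t+1}s^2+D_t(\bar v+\zeta_ts)^2 . \tag{10}$$
By (7), $m_{t+1}=c_{t+1}k_{t+1}^2+m_t\eta_t/2$. The right-hand side of (4b) therefore equals
$$c_{t+1}s^2+m_tv(\bar v+\zeta_ts)-\tfrac12m_t\eta_tv^2 .$$
Since $m_t=2D_t\eta_t$, the two sides of (4b) differ by
$$D_t(\bar v+\zeta_ts-\eta_tv)^2 . \tag{11}$$
Dividing $\gamma$ and all $P_t,\beta_t,m_t$ by $c_N$ gives a feasible point. Hence
$$\mathcal V_N\le\frac1{c_N}\Big(R^2+\delta^2\sum_t\beta_t\Big). \tag{12}$$

*Step 2: a configuration on which the certificate is tight.* Let $b_0,\dots,b_N$ be orthonormal, $e_N=b_N$ and $v_N=0$. For $t=N-1,\dots,0$, define
$$\begin{aligned}
\bar v_t&=\eta_tv_{t+1}-\zeta_te_{t+1}, &\qquad g_t&=\sqrt{\langle e_{t+1}-\bar v_t,\,v_{t+1}-\bar v_t\rangle/(k_t-1)},\\
v_t&=\bar v_t+g_tb_t, & e_t&=e_{t+1}+k_tg_tb_t .
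\end{aligned}$$
Both $e_t$ and $v_t$ lie in the span of $b_t,\dots,b_N$. Write $a_j=\langle e_j,v_j\rangle$ and $K_{ij}=\langle e_i-v_i,v_j\rangle$ for $i\le j$. We show by backward induction that $g_t$ is real and that
$$a_t\ge a_{t+1},\qquad K_{tt}=K_{t,t+1}\ge K_{t,t+2}\ge\dots\ge K_{tN}=0 . \tag{13}$$

Drop the index $t$ from $\zeta,\eta,k$. The induction hypothesis gives $K_{t+1,t+1}\ge0$, that is, $a_{t+1}\ge\|v_{t+1}\|^2$. For $t=N-1$ this is trivial. For $\sigma\in\{1,k\}$, expansion and (9) give
$$\begin{aligned}
\langle e_{t+1}-\sigma\bar v_t,\,v_{t+1}-\bar v_t\rangle={}&\zeta(1+\sigma\zeta)\|e_{t+1}\|^2+\sigma\zeta(1-2\eta)a_{t+1}\\
&+(1-\eta)\big(a_{t+1}-\sigma\eta\|v_{t+1}\|^2\big)\ \ge\ 0 .
\end{aligned}$$
The case $\sigma=1$ shows that $g_t$ is real, and its definition gives $K_{tt}=K_{t,t+1}$. Next, $a_t-a_{t+1}=kg_t^2-\langle e_{t+1},v_{t+1}-\bar v_t\rangle$, so the case $\sigma=k$ yields
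$$(k-1)(a_t-a_{t+1})=\langle e_{t+1}-k\bar v_t,\,v_{t+1}-\bar v_t\rangle\ge0 .$$
Finally, for $j>t$,
$$K_{tj}=(1+\zeta-\eta)a_j+\eta K_{t+1,j},$$
which is nonincreasing in $j$. This proves (13).

Now rescale all $e_t,v_t,\bar v_t,g_t$ by a common factor so that $\|e_0\|=R$. They depend continuously on $\nu$. Define
$$\bar n_t=-(\mu e_{t+1}+\bar v_t)=-\nu_t(e_{t+1}+\chi_tv_{t+1}).$$
If all $\nu_t>0$, the squares in (11) vanish at $(e_{t+1},\bar v_t,v_{t+1})$. The last square in (10) vanishes at $(e_N,\bar v_{N-1})$ for $t=N-1$. Also, $P_t(e_t,v_t)=P_t(e_{t+1},\bar v_t)$. Add the resulting identities to (4a) at $(e_0,v_0)$. By (13), the multiplier terms telescope to $m_{N-1}K_{N-1,N-1}=0$. Thus
$$c_N\|e_N\|^2=R^2+\sum_t\beta_t\|\bar n_t\|^2 . \tag{14}$$

*Step 3: matching the error level.* Let $\delta>0$. Since $a_{t+1}\ge0$, we have $\|e_{t+1}+\chi_tv_{t+1}\|\ge\|e_N\|>0$. Brouwer's theorem provides $\nu\in[0,\mu]^N$ with
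$$\nu_t=\min\Big\{\mu,\ \frac{\delta}{\|e_{t+1}+\chi_tv_{t+1}\|}\Big\}>0\qquad\text{for all }t. \tag{15}$$
Suppose that $\|e_N\|\le\delta/\mu$. Then $\nu_{N-1}=\mu$, which forces $v_{N-1}=0$ and $e_{N-1}=e_N$. Repeating the argument gives $R=\|e_N\|\le\delta/\mu$, a contradiction.

Hence $\|e_N\|>\delta/\mu$, and (15) gives $\|\bar n_t\|=\delta$ for all $t$. By (12) and (14),
$$\mathcal V_N\le\|e_N\|^2 . \tag{16}$$
If $\delta=0$, take $\nu=0$, so that all $\bar n_t=0$. Then (16) follows by letting $\nu\to0$ in (12) and (14), because $\beta_t\|\bar n_t\|^2=O(\nu_t)$.

*Step 4: the hard instance.* Define $h$ by (2), with $\mathcal M$ the unit simplex, $v(\pi)=\sum_{i\le N}\pi_iv_i$ and $\ell=0$. Then $\nabla h$ is the projection onto the convex hull of $v_0,\dots,v_N$, which contains the origin. The function
$$f(z)=\tfrac\mu2\|z+e_0\|^2+h(z+e_0)$$
lies in $\mathcal S_{\mu,L}$ and has minimizer $-e_0$, of norm $R$.

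Let $z$ be a query of depth $j<N$ that is orthogonal to $b_j,\dots,b_N$. Let $v=\sum_{i\le j}\pi_iv_i$ be the projection of $z+e_0$ onto the convex hull of $v_0,\dots,v_j$. For $l>j$, the projection inequality and (13) give
$$\langle z+e_0-v,\,v_l-v\rangle\le\langle z+e_0-v,\,v_l-v_j\rangle=\sum_{i\le j}\pi_i(K_{il}-K_{ij})\le0 .$$
Thus $v=\nabla h(z+e_0)$. Choose the error $\sum_{i\le j}\pi_i\bar n_i$, whose norm is at most $\delta$. The measurement is then
$$\mu z+\sum_{i\le j}\pi_i\big(\mu(e_0-e_{i+1})+g_ib_i\big).$$
The weights $\pi_i$ can be chosen as functions of the numbers $\langle z,b_i\rangle$ with $i<j$. The measurement is therefore determined by $z$ and $b_0,\dots,b_j$.

By Lemma 3, every algorithm has an instance with $z_\tau\perp b_N$, and then $\|z_\tau-z_\star\|\ge\|e_N\|$. Together with Lemma 4 and (16), this gives
$$\|e_N\|^2\le\mathcal E^2\le\mathcal V_N\le\|e_N\|^2 .$$
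For $\delta>0$, the feasible point of Step 1 attains this value. ∎

### C. Approach to the Error Floor

For the feasible points of Step 1, the gains in (5) are $\alpha_t=k_t/(1+\mu k_t)$ and $\alpha_t'=1/(1+\mu k_t)$. The choice $\nu_t\equiv\mu$ in (7) gives an explicit method that requires no knowledge of $N$, $R$ or $\delta$.

**Theorem 4.** Let $\bar\rho$ be the unique root in $\big(0,\frac{\kappa-1}{\kappa+1}\big)$ of
$$(\kappa-1)^2(1-\rho)^3-2(\kappa-1)\rho(1-\rho)+\rho^3=0 . \tag{17}$$
Then $\bar\rho=1-\sqrt{2/\kappa}+O(1/\kappa)$, and the following statements hold.

(i) The method with $\nu_t\equiv\mu$ has $1/c_N=\Theta(\bar\rho^N)$. For all $N$ and all error sequences,
$$\|y_N-z_\star\|^2\le\frac{\|y_0-z_\star\|^2}{c_N}+\sum_{t<N}\frac{c_{t+1}-c_t}{c_N}\,\frac{\|n_t\|^2}{\mu^2}. \tag{18}$$

(ii) If $0<\delta<\mu R$, then $\sqrt{\mathcal V_N}-\delta/\mu=\Theta(\bar\rho^N)$, with constants depending only on $\kappa$, $R$ and $\delta$.

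*See Appendix B for a proof.*

The weights in (18) sum to one. The distance of $y_N$ from $z_\star$ therefore never exceeds $\max\{R,\delta/\mu\}$, and its worst case approaches the smallest possible floor at the best possible rate.

## VI. COMPARISON WITH CLASSICAL LIMITS

**Example 1.** Consider the plant $x_{t+1}=\lambda x_t+u_t$. A design that uses only the sector bound on the gradient tolerates $\kappa<(\lambda+1)/(\lambda-1)$ [23]. For a constant linear gain, the LTI limit is the square of this number [10]. Theorem 1 places the exact limit for $\mathcal S_{\mu,L}$ strictly between the two.

| $\lambda$ | sector bound | $\mathcal S_{\mu,L}$, all controllers | constant gain |
|---|---|---|---|
| 2 | 3 | 6 | 9 |
| 1.1 | 21 | 231 | 441 |
| 1.01 | 201 | 20301 | 40401 |

**Example 2.** Let the plant have the transfer function $G(\sigma)=(\sigma-\zeta)/\sigma^2$ with $\zeta>1$. Theorem 2 gives $\rho_{\rm opt}=1-1/\sqrt\kappa$ for every $\zeta$.

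To compare with LTI designs, we apply the gain-margin argument of [10], [11]. Let $K$ be an LTI controller with integral action. Suppose that, for all scalar quadratics in $\mathcal S_{\mu,L}$, the closed-loop poles have modulus at most $\rho<1$. Then $S=(1-LGK)/(1-\mu GK)$ is analytic on $|\sigma|>\rho$, avoids $(-\infty,0]$, and satisfies $S(1)=\kappa$ and $S(\zeta)=1$. The Schwarz–Pick lemma for $(\sqrt S-1)/(\sqrt S+1)$ gives
$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le\frac{\rho(\zeta-1)}{\zeta-\rho^2},\qquad\text{and hence}\qquad 1-\rho^2\le\frac{2(\zeta-1)}{\sqrt\kappa-1}.$$
For $\kappa=100$ and $\zeta=1.01$, this forces $\rho>0.998$, whereas $\rho_{\rm opt}=0.9$. As $\zeta\to1$, LTI synthesis loses an unbounded factor in the exponent, whichever multipliers it uses. The periodic controllers may pay for their rate with a large constant $c$.

**Example 3.** For $\kappa=10$, $100$ and $1000$, equation (17) gives $\bar\rho\approx0.636$, $0.869$ and $0.956$. The corresponding error-free rates are $0.684$, $0.900$ and $0.968$. In these cases, the excess over the floor decays faster than the distance does with exact gradients.

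## VII. CONCLUSION

We determined exact limits for optimization through a plant with one unstable pole, through a stable plant with fast poles, and through a delayed channel with bounded errors. In each case, linear time-varying controllers reach or approach the limit for all deterministic controllers. For the terminal distance problem, a bidiagonal causal multiplier and two stored vectors suffice.

Theorem 1 leaves a gap for relative degree $r>1$, and it does not give the optimal rate below the threshold. Plants with several unstable or slow poles also remain open, as does the effect of randomization.

## APPENDIX

### A. Controllers for Theorems 1 and 2

The controller stores an iterate $y$ and simulates a copy $\hat x$ of the plant, both initialized at zero. The model error $x-\hat x$ evolves according to $A$. Since $CA^{r-1}B\ne0$, the input at time $t$ can assign any value to the model output at time $t+r$. By controllability, deadbeat feedback can move $\hat x$ to any equilibrium in $n_x$ steps.

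Fix $J$, and use periods of length $T=Jr+n_x$, each starting with $\hat x=\Pi y$. Within a period, we index the times $0,r,\dots,Jr$ by $j=0,\dots,J$. The model outputs $\hat z_j$ are specified below, with $\hat z_0=y$. The model outputs in between are set to $y$. At time $Jr$, the controller computes a new iterate $y^+$, possibly corrects $\hat x$, and then steers $\hat x$ to $\Pi y^+$.

The differences $\hat z_j-y$ and $y^+-y$, and the correction, will be fixed linear combinations of the measurements of the current period. Since $\nabla f$ is $L$-Lipschitz, induction over a period gives a constant $c_T$, independent of $f$ and $d$, with two properties:

- During the period, $\|x_t-\Pi z_\star\|$ is at most $c_T$ times the initial value of $\|y-z_\star\|+\|x-\hat x\|$.
- All quantities computed in the period are $c_T$-Lipschitz in the initial model error.

It therefore suffices to estimate the errors at the start of each period.

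*Stable plants.* Let $\hat z_0,\dots,\hat z_J$ and $y^+$ be the queries and the output of ITEM started at $y$. No correction is made. Comparison with the case of zero model error gives
$$\|y^+-z_\star\|\le\gamma_{J+1}\|y-z_\star\|+c_T\|x-\hat x\| .$$
Every rate above $\max\{\gamma_{J+1}^{1/T},\rho(A)\}$ is thus achieved. Letting $J\to\infty$ and using (1) proves the upper bound in Theorem 2.

*One unstable pole.* We identify the unstable mode relative to the first query of the period, which removes $z_\star$ from the identification task. Decompose the initial model error as $x_\lambda\otimes s+x_{\rm s}$, with $x_{\rm s}$ in the stable subspace. Assume first that $x_{\rm s}=0$.

With $\Lambda=\lambda^r$ and $\varphi_j=\Lambda^j-1$, we have $z_j-z_0=\hat z_j-\hat z_0+\varphi_js$. The function $z\mapsto f(z_0+z)-\langle w_0,z\rangle$ has minimizer zero. At the points $z_j-z_0$, its signals from Lemma 1 are
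$$v_j=w_j-w_0-\mu(z_j-z_0),\qquad p_j=L(z_j-z_0)-(w_j-w_0).$$
Hence the controller knows $v_j+\mu\varphi_js$ and $p_j-L\varphi_js$ after measurement $j$.

Fix $\omega>0$, and put
$$\theta=\min\{\omega,1\},\qquad \psi_j=\varphi_j-\theta L\varphi_{j-1},\qquad \Psi_j=2\mu\varphi_j+\psi_j\ge\mu\varphi_j .$$
The controller forms estimates $\hat s_j$ with errors $e_j=s-\hat s_j$, starting from $\hat s_1=0$. For $j=1,\dots,J$, it sets
$$\hat z_j=\hat z_0-\varphi_j\hat s_j+\theta(p_{j-1}-L\varphi_{j-1}e_j),\qquad \hat s_{j+1}=\hat s_j+\frac2{\Psi_j}(v_j+\mu\varphi_je_j).$$
Both expressions in parentheses are known when they are needed. These rules imply
$$p_j-\theta p_{j-1}=\psi_je_j-v_j,\qquad \Psi_je_{j+1}=\psi_je_j-2v_j,$$
and therefore
$$4\langle v_j,p_j-\theta p_{j-1}\rangle=\psi_j^2\|e_j\|^2-\Psi_j^2\|e_{j+1}\|^2 .$$
Apply Lemma 1 with $m_j=\omega^{-j}$, $l_0=0$ and $l_j=\theta\omega^{-j}$ for $j\ge1$. Since $v_0=0$, we obtain for every $J$
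$$\sum_{j=1}^J\omega^{-j}\Psi_j^2\|e_{j+1}\|^2\le\sum_{j=1}^J\omega^{-j}\psi_j^2\|e_j\|^2 . \tag{19}$$

As $j\to\infty$,
$$\frac{\psi_{j+1}}{\Psi_j}\to\varrho_\theta=\frac{\Lambda(\Lambda-\theta L)}{(L+\mu)\Lambda-\theta L},\qquad\text{where }\varrho_1=\varrho(\Lambda).$$
Choose $\omega$ such that $\varrho_\theta^2<\omega$. If $\kappa<\kappa_\star(\Lambda)$, every $\omega<1$ sufficiently close to one qualifies. Otherwise, every $\omega>\varrho(\Lambda)^2$ does.

There is then an index $j_0$ such that $\psi_{j+1}^2\le\omega\Psi_j^2$ for $j\ge j_0$. Cancelling terms in (19) gives, for $J\ge j_0$,
$$\omega^{-J}\Psi_J^2\|e_{J+1}\|^2\le\sum_{j=1}^{j_0}\omega^{-j}\psi_j^2\|e_j\|^2 .$$
Successive use of (19) for $J<j_0$ bounds the right-hand side by a constant times $\|s\|^2$.

At time $Jr$, the controller adds $x_\lambda\otimes\Lambda^J\hat s_{J+1}$ to $\hat x$. The next period then starts with $s^+=\lambda^{n_x}\Lambda^Je_{J+1}$. Since $\Psi_J\ge\mu(1-1/\Lambda)\Lambda^J$, we get $\|s^+\|\le c'\omega^{J/2}\|s\|$, where $c'$ is independent of $J$, $f$ and $d$.

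Finally, let $y^+=y-2w_0/(L+\mu)$. For general $x_{\rm s}$, the Lipschitz property gives, after enlarging $c_T$,
$$\begin{aligned}
x_{\rm s}^+&=A^Tx_{\rm s},\\
\|s^+\|&\le c'\omega^{J/2}\|s\|+c_T\|x_{\rm s}\|,\\
\|y^+-z_\star\|&\le\tfrac{\kappa-1}{\kappa+1}\|y-z_\star\|+c_T(\|s\|+\|x_{\rm s}\|).
\end{aligned}$$
Here $A^T$ is the $T$-th power of $A$. The system is triangular. If $\omega<1$, it is exponentially stable for large $J$. Otherwise, letting $J\to\infty$ and then $\omega\downarrow\varrho(\Lambda)^2$ gives $\rho_{\rm opt}\le\varrho(\Lambda)^{1/r}$. This proves Theorem 1(i). ∎

### B. Proof of Theorem 4

The coefficient of $s^2$ in (10) gives
$$\mu^2\beta_t=c_{t+1}-c_t+D_t\zeta_t^2 . \tag{20}$$
For $\nu_t\equiv\mu$, the last term vanishes, and Lemma 4 yields (18).

*Growth of $c_N$.* Consider any $\nu$ with $\sum_t\zeta_t\le Z$. The constants in this step depend only on $\mu$ and $Z$. By (7),
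$$(k_{t+1}-1)^2=1+\frac{2\phi_t(1+\zeta_t-\eta_t/2)}{\mu(1+\zeta_tk_t)},\qquad \eta_t=\frac{(\mu-\zeta_t)\phi_t}{\mu k_t}.$$
Thus $2\le k_t\le1+\sqrt{1+2/\mu}$. Equation (8) implies
$$1-\phi_{t+1}\le\frac{1-\phi_t+\zeta_tk_t}{1+2\mu},$$
so $\sum_t(1-\phi_t)$ is bounded. Furthermore,
$$\frac1{k_{t+1}}=H\Big(\frac1{k_t}\Big)+O(\zeta_t+1-\phi_t),\qquad H(x)=\frac1{1+\sqrt{1+(2-x)/\mu}} .$$
The map $H$ sends $[0,\frac12]$ into $(0,\frac12)$. Writing $W$ for the square root, we have $H'=1/(2\mu W(1+W)^2)\le\frac13$, because $W^2\ge3/(2\mu)$. Hence $H$ has a unique fixed point $1/\bar k$, and $\sum_t|k_t-\bar k|$ is bounded. The product formula in (7) gives
$$c_N=\Theta\big((1+\mu\bar k)^N\big). \tag{21}$$

The number $\bar k$ is the unique solution greater than $2$ of $\mu k^2(k-2)=2k-1$. The substitution $\rho=1/(1+\mu k)$ turns this equation into (17). Since $\bar k=\sqrt{2\kappa}+O(1)$, the expansion of $\bar\rho$ follows. Taking $Z=0$ proves (i) and the upper bound in (ii).

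*Lower bound in (ii).* Let $\nu$ be the fixed point (15), and put $X=R^2-\delta^2/\mu^2>0$. By (14) and (20),
$$c_N(\mathcal V_N-\delta^2/\mu^2)\ge X .$$
In view of (21), it remains to bound $\sum_t\zeta_t$ independently of $N$.

Run the method from (i) on the instance of Step 4 for this fixed point. Its iterate $y_t$ lies in the span of $b_0,\dots,b_{t-1}$, so its distance from $z_\star$ is at least $\|e_t\|$. The weights $c_t$ of that method are at least $(1+2\mu)^t$, and (18) gives
$$\|e_t\|^2\le\delta^2/\mu^2+X(1+2\mu)^{-t}.$$
The backward recursion implies $a_t\le k_t^2g_t^2+a_{t+1}$. Using $\|e_N\|>\delta/\mu$, we obtain
$$\|v_t\|^2\le a_t\le\|e_t\|^2-\|e_N\|^2\le X(1+2\mu)^{-t}.$$
Since $\chi_t\le1/(2\mu)$ by (9), it follows that
$$\|e_{t+1}+\chi_tv_{t+1}\|^2\le\delta^2/\mu^2+\big(1+\tfrac1{2\mu}\big)^2X(1+2\mu)^{-t}.$$
By (15), $\zeta_t=O((1+2\mu)^{-t})$ uniformly in $N$, as required. ∎

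## REFERENCES

[1] A. Abdelsamed, D. Gramlich, C. Ebenbauer, and C. W. Scherer, "Synthesis of the transient behaviour of optimization algorithms for strongly convex objective functions," arXiv:2610.23206, 2026.

[2] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: a novel approach," arXiv:1206.3209, 2012.

[3] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[4] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," arXiv:2101.09741, 2021.

[5] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

[6] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360, 2026.

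[7] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[8] C. W. Scherer and C. Ebenbauer, "Convex synthesis of accelerated gradient algorithms," *SIAM J. Control Optim.*, vol. 59, 2021.

[9] J. Miller, C. Scherer, F. Jakob, and A. Iannelli, "Structure, analysis, and synthesis of first-order algorithms," arXiv:2603.24795, 2026.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[11] V. Ugrinovskii, I. R. Petersen, and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[12] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

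[13] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *Proc. ALT*, 2020.

[14] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[15] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.

[16] M. Gürbüzbalaban, "Robustly stable accelerated momentum methods with a near-optimal $L_2$ gain and $H_\infty$ performance," *Math. Oper. Res.*, 2025.

[17] Y. Liu and S. Davanloo Tajbakhsh, "Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound," arXiv:2408.00720, 2024.

[18] A. Vasin, A. Tyurin, and A. Gasnikov, "Adaptive first-order methods with composite gradient error," arXiv:2610.24863, 2026.

[19] D. Pasechnyuk-Vilensky and M. Takáč, "Chebyshev-exact acceleration under gradient variation," arXiv:2612.31611, 2026.

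[20] M. Gösgens and B. P. G. Van Parys, "Subgradient methods for nonsmooth convex functions with adversarial errors," arXiv:2510.03072, 2025.

[21] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *Proc. NeurIPS*, 2018.

[23] M. Fu and L. Xie, "The sector bound approach to quantized feedback control," *IEEE Trans. Autom. Control*, vol. 50, 2005.
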